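# What String Stability Implies Inside a Linear Homogeneous String

Claude

*Autonomous unpublished manuscript*

## Abstract

The notion of $L^p$ string stability for bidirectional strings bounds the effect of the two end inputs uniformly in the length $n$. It places no uniform restriction on initial errors or on disturbances that act inside the string. We show that for linear homogeneous strings such restrictions follow automatically. We assume linear gains with respect to unrestricted inputs at both ends, observable components, and asymptotic stability of each finite string. Then, for every $p\in[1,\infty]$ and every dimension of the components, the gain from distributed disturbances has exact order $n^\nu$, where $\nu\in\{0,1,2\}$ is an algebraic index. For $p=\infty$ we obtain an exponential Input-to-State Stability estimate, with overshoot independent of $n$ and decay rate of the optimal order $n^{-\nu}$. For $p=2$ we find the exact growth order of the initial-condition term. The amplification can be exponential if the string is nonlinear, non-homogeneous, or string stable from one side only.

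## 1. Introduction

A long chain of dynamical systems can be perturbed at its ends, in its interior, or through its initial state. Each choice leads to a notion of string stability. Initial errors were considered by Swaroop and Hedrick [17], an input of the leader together with initial errors in [14], and disturbances on all components in [3], [13]. The survey [16] compares many of these notions. It notes that estimates for all inputs imply estimates for a single input, and it shows by an example that the converse can fail.

Karafyllis, Theodosis and Papageorgiou [11] recently introduced a notion for homogeneous bidirectional strings with an input at *each* end. The gains of these two inputs must be independent of the length $n$, whereas the term $Q_n$ that accounts for the initial state may depend on $n$ arbitrarily. Their sufficient conditions display a pattern. In every two-sided result $Q_n$ grows at most polynomially, while in the one-sided results it may grow exponentially. This suggests a question:

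*If a string is uniformly well behaved when it is excited from its two ends, how badly can it behave when it is excited from within?*

We answer this question for linear homogeneous strings with linear gains, under the observability and asymptotic stability hypotheses of Section 2. There are exactly three possibilities: distributed disturbances are amplified by a factor of order $1$, $n$ or $n^2$. These are the orders produced by reaction, transport and diffusion. In particular, the stability margin is never of smaller order than that of the discretized heat equation. Moreover, for this class the $L^\infty$ notion of [11] implies the notion of [17].

Scaling laws are known for particular architectures. For instance, a stability margin of order $n^{-2}$ was found for symmetric bidirectional platoons in [2], and limitations of relative feedback were established in [9], [15]. For scalar Toeplitz band matrices, the growth of the inverse has been related to the zeros of the symbol in [1], [4], and our index $\nu$ is modelled on that work. Relations between the conditioning of a boundary value problem and the dichotomy of its solutions appear in [8].

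The closest methods come from the stability theory of difference schemes on a half-line [6], [7]. From there we borrow the splitting of a solution into a whole-line part and a boundary correction. Those works assume stability on the whole line and a specific structure of the neutral modes. Here no such structure is assumed, nor any symmetry, positivity, commutativity or small-gain condition. The main step of our proof is to *derive* the structure of the neutral modes from string stability.

Section 2 fixes the setting. The results on disturbances and on initial conditions are stated in Sections 3 and 4, and Section 5 applies them to vehicles. Section 6 contains the proofs, and Section 7 lists some remaining questions.

**Notation.**

* $|\cdot|$ is the Euclidean norm or the induced matrix norm, and $\|\cdot\|_p$ is the norm of $L^p(\mathbb R_+)$. For a sequence of vectors, $|\xi|_q$ is the $\ell^q$ norm of $(|\xi_j|)_j$. For a sequence of signals, $\|x\|_{p,q}$ is the $\ell^q$ norm of $(\|x_j\|_p)_j$.
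* $c,C$ are positive constants that may change from line to line. They may depend on the string and on $p,q$, but not on $n$, the component index, the time or the data. We write $a_n\asymp b_n$ if $cb_n\le a_n\le Cb_n$.
* $\mathbb C_+=\{s:\operatorname{Re}s>0\}$, and $\mathsf S$ is the shift $(\mathsf Sx)_j=x_{j+1}$. The symbol $\oint$ includes the factor $1/(2\pi i)$.

## 2. Linear Strings and Their Index

Let $A_-,A_0,A_+$ be real $k\times k$ matrices and let $H$ be a real matrix with $k$ columns. We study the family

$$\dot x_j=A_-x_{j-1}+A_0x_j+A_+x_{j+1}+d_j,\qquad y_j=Hx_j,\qquad j=1,\dots,n, \tag{2.1}$$

with end inputs $x_0=u$ and $x_{n+1}=w$, disturbances $d_j$, and initial state $x(0)=\xi$. Its block tridiagonal system matrix is denoted by $\mathcal A_n$.

**Definition 1 (String stability with linear gains):** *Let $p\in[1,\infty]$. The family (2.1) is $L^p$ string stable with linear gains if there exist a constant $K$ and functions $Q_n:\mathbb R^{kn}\to\mathbb R_+$ such that, when $d=0$,*

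$$\|y_j\|_p\le K\big(\|Hu\|_p+\|Hw\|_p\big)+Q_n(\xi) \tag{2.2}$$

*for all $n$, $j$, $\xi$ and all locally bounded measurable $u,w:\mathbb R_+\to\mathbb R^k$.*

**Assumption $(S_p)$:** *The family (2.1) is $L^p$ string stable with linear gains, the pair $(H,A_0)$ is observable, and every $\mathcal A_n$ is Hurwitz.*

**Remarks: (a)** Definition 1 is the definition in [11] with unrestricted inputs and linear gain functions. All sufficient conditions in [11] produce linear gains. If $Q_n(0)=0$, arbitrary gain functions can be replaced by linear ones by scaling. Some normalization of this kind is needed, because $K_ns\le s^2+K_n^2/4$ for any sequence of gains $K_n$.

**(b)** Observability causes no loss of generality. By Lemma 1 below, (2.2) makes the unobservable subspace invariant under $A_-,A_0,A_+$, so it can be factored out.

**(c)** For $p<\infty$, the Hurwitz property follows from the other two hypotheses, since Lemma 1 shows that all free motions belong to $L^p$. No uniformity in $n$ is assumed for this property or for $Q_n$.

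Define

$$M(z)=z^{-1}A_-+A_0+zA_+,\qquad R(s,z)=(sI-M(z))^{-1}.$$

Under $(S_p)$, $R(i\omega,\cdot)$ is a well-defined rational matrix function for each real $\omega$ (Lemma 2).

**Definition 2 (Index):** *The index $\nu$ of the string is the largest order of a pole of $R(i\omega,\cdot)$ on the circle $|z|=1$, over all $\omega\in\mathbb R$. If there is no such pole, then $\nu=0$. We set $\bar\nu=\max(\nu-1,0)$.*

## 3. The Effect of Interior Disturbances

Let $\gamma_n(p,q)$ be the smallest constant for which $\|x\|_{p,q}\le\gamma_n(p,q)\|d\|_{p,q}$ whenever $u=w=0$ and $\xi=0$.

**Theorem 1 (Three scaling laws):** *Let $p,q\in[1,\infty]$ and assume $(S_p)$. Then $\nu\in\{0,1,2\}$ and*

$$\gamma_n(p,q)\asymp n^\nu. \tag{3.1}$$

*Every eigenvalue of $\mathcal A_n$ has real part at most $-cn^{-\nu}$, and every solution of (2.1) satisfies*

$$\|x_j\|_p\le C\big(\|Hu\|_p+\|Hw\|_p\big)+Cn^{\bar\nu}\sum_{l=1}^n\big(|\xi_l|+\|d_l\|_p\big). \tag{3.2}$$

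Thus orders such as $\log n$, $n^{3/2}$ or $n^3$ cannot occur under $(S_p)$, however large $k$ is. The first example shows that all three admissible orders occur.

**Example 1:** Consider the scalar string of [11],

$$\dot x_j=ax_{j-1}-\kappa x_j+bx_{j+1}+d_j,\qquad y_j=x_j, \tag{3.3}$$

with $a,b\ge0$ and $0<a+b\le\kappa$. Every $\mathcal A_n$ is Hurwitz. By the maximum principle, the impulse responses from the ends have $L^1$ norm at most one, so $(S_p)$ holds for every $p$. The index is $0$ if $a+b<\kappa$. If $a+b=\kappa$, it is $1$ for $a\ne b$ and $2$ for $a=b$. ◁

The next two examples show that the second input, linearity and homogeneity are all needed.

**Example 2:** Take $(a,\kappa,b)=(1,5,6)$ in (3.3). By [11, condition (4.8)], this string is $L^2$ string stable when $w$ is restricted to zero. With $u=w=0$, the single constant disturbance $d_n=6(2^{-n-1}-3^{-n-1})$ produces the equilibrium $x_j=2^{-j}-3^{-j}$. Hence the gain from $d_n$ to $x_1$ is at least $2^n/18$. ◁

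**Example 3:** Consider the homogeneous, globally Lipschitz string

$$\dot x_j=x_{j-1}-2x_j+x_{j+1}+\tfrac13|x_{j+1}-x_{j-1}|+d_j .$$

The difference of two solutions with the same $d$ obeys

$$\dot e_j=(1-\theta_j)e_{j-1}-2e_j+(1+\theta_j)e_{j+1},\qquad|\theta_j(t)|\le 1/3.$$

The maximum principle therefore gives $L^\infty$ string stability with gain one. Solutions with equal inputs converge to each other, because $3^{n+1}-3^j$ is a strict supersolution.

Take $n=2m-1$, $u=w=0$ and $d_j\equiv1$. There is a symmetric equilibrium whose increments $\delta_j=x_j-x_{j-1}$ satisfy $\delta_m=1/2$ and $\delta_j=2\delta_{j+1}+3/2$ for $j<m$. The disturbance gain is thus at least $2^{m-2}$. Replacing the absolute value by $\operatorname{sgn}(m-j)(x_{j+1}-x_{j-1})$ gives a linear non-homogeneous string with the same properties. ◁

## 4. The Effect of Initial Conditions

It is pointed out in [11] that, for $p=\infty$, inequality (2.2) is weaker than an Input-to-Output Stability estimate. Under $(S_\infty)$ it can be upgraded to an exponential estimate in which neither the gains of the end inputs nor the overshoot depend on the length.

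**Theorem 2 (From end inputs to uniform overshoot):** *Assume $(S_\infty)$. Then every solution of (2.1) satisfies, for all $t\ge0$,*

$$|x(t)|_\infty\le Ce^{-ct/n^\nu}|\xi|_\infty+C\big(\|Hu\|_\infty+\|Hw\|_\infty\big)+Cn^\nu\|d\|_{\infty,\infty}. \tag{4.1}$$

*The rate is optimal: if $|e^{t\mathcal A_n}\xi|_\infty\le C'e^{-\lambda_nt}|\xi|_\infty$ for all $t,\xi,n$, with $\lambda_n>0$ and $C'$ independent of $n$, then $\lambda_n=O(n^{-\nu})$.*

In particular, in the absence of inputs, uniformly small initial errors remain uniformly small for all times and all lengths. This is string stability in the sense of [17].

For $p=2$ and a quadratic storage function, the two-sided Lyapunov criterion [11, Theorem 4] gives $Q_n(\xi)\le C|\xi|_2$. The next theorem shows that, under $(S_2)$, the state admits such a bound exactly when $\nu\le1$.

**Theorem 3 (The optimal initial-condition term in $L^2$):** *Assume $(S_2)$. Let $\varrho_n$ be the smallest constant such that $\max_j\|x_j\|_2\le\varrho_n|\xi|_2$ whenever $u=w=0$ and $d=0$. Then $\varrho_n\asymp1$ if $\nu\le1$, and $\varrho_n\asymp\sqrt n$ if $\nu=2$.*

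We also obtain a necessary condition that involves only $k\times k$ matrices.

**Proposition 1:** *If $(S_p)$ holds for some $p\in[1,\infty]$, then $\sup\{|e^{tM(z)}|:t\ge0,\ |z|=1\}<\infty$.*

## 5. Application to Strings of Vehicles

Linearize the cruise-controlled platoon of [11, Section 5] at the desired speed and at a uniform spacing smaller than the interaction distance. Let $q_j$ be the position deviation and let $\Delta q_j=q_{j-1}-2q_j+q_{j+1}$. After rescaling the second state variable, equations (5.12) and (5.16) of [11] give

$$\dot q_j=e_j+a\,\Delta q_j,\qquad \dot e_j=-\mu e_j+b\,\Delta q_j,\qquad a,b,\mu>0. \tag{5.1}$$

Unlike [11], we take the position $q_j$ as the output and the positions of the two end vehicles as the inputs.

We first verify $(S_2)$. Each component is observable. Each eigenvalue $-\lambda<0$ of the Dirichlet Laplacian contributes the Hurwitz factor $s^2+(\mu+a\lambda)s+(a\mu+b)\lambda$ to the characteristic polynomial. The transfer functions from the ends are $\sinh(m\vartheta)/\sinh((n+1)\vartheta)$ with $1\le m\le n$, where

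$$2\cosh\vartheta-2=\frac{s(s+\mu)}{a(s+\mu)+b}.$$

For $s=i\omega\ne0$ the right side is not real, so we may choose $\operatorname{Re}\vartheta>0$ and $|\operatorname{Im}\vartheta|\le\pi$. We have $|\arg\vartheta|\to\pi/4$ as $\omega\to0$, and $\operatorname{Re}\vartheta\to\infty$ as $|\omega|\to\infty$. Hence $|\operatorname{Im}\vartheta|\le C\operatorname{Re}\vartheta$. The identity $|\sinh(x+iy)|^2=\sinh^2x+\sin^2y$ now bounds the transfer functions uniformly, and $(S_2)$ follows.

The $(1,1)$ entry of $R(0,z)$ is $\mu/((a\mu+b)(2-z-z^{-1}))$, so $\nu=2$. This platoon therefore has uniformly bounded $L^2$ gains from its ends, while $\gamma_n(2,q)\asymp n^2$ and $\varrho_n\asymp\sqrt n$.

The controller in (5.1) uses the absolute speed. Suppose instead that the state includes the position and that a common constant speed offset is a free motion of the infinite platoon, as under purely relative feedback. Then $e^{tM(1)}$ is unbounded. By Proposition 1, $(S_p)$ fails for every $p$, whatever the order or asymmetry of the linear controller. This is a counterpart, for the present notion, of the limitations in [9], [15].

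## 6. Proofs

### A. Preliminaries

**Lemma 1:** *Suppose that (2.2) holds, and let $\mathcal N$ be the unobservable subspace of $(H,A_0)$. Then $A_\pm\ker H\subseteq\mathcal N$. If $\mathcal N=\{0\}$, then (2.2) holds with $x_j$ in place of $y_j$, for other $K$ and $Q_n$.*

**Proof:** Take $n=1$, $\xi=0$, $w=0$ and $u\equiv\lambda v$ with $v\in\ker H$. Letting $\lambda\to\infty$ in (2.2) shows that the output vanishes identically. Thus $He^{tA_0}A_-v\equiv0$. The same argument applies to $A_+$.

If $\mathcal N=\{0\}$, it follows that $A_\pm=B_\pm H$ for some matrices $B_\pm$. Choose $J$ such that $A_0-JH$ is Hurwitz. With $y_0=Hu$ and $y_{n+1}=Hw$,

$$\dot x_j=(A_0-JH)x_j+B_-y_{j-1}+Jy_j+B_+y_{j+1},$$

and the claim follows from (2.2). ◁

From now on we assume $(S_p)$, and we put $\beta=|A_-|+|A_0|+|A_+|>0$.

For a matrix function $F(s)$, let $[F]_\varepsilon$ be the norm of $m(\omega)=F(\varepsilon+i\omega)$ as a Fourier multiplier on complex $L^p(\mathbb R)$. When $p=\infty$, we use the multiplier norm on $L^1$ instead. This is legitimate because the $L^1$ and $L^\infty$ gains of an integrable $k\times k$ kernel are both comparable to its $L^1$ norm.

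The multiplier norm is submultiplicative, dominates the essential supremum, and is lower semicontinuous under a.e. convergence. It is at most the $L^1$ norm of the kernel, and it satisfies the Carlson–Beurling inequality (see [5])

$$[F]_\varepsilon\le C\|m\|_{L^2(\mathbb R)}^{1/2}\|m'\|_{L^2(\mathbb R)}^{1/2}. \tag{6.1}$$

Let $P^-_{n,j}$ and $P^+_{n,j}$ be the transfer matrices from $u$ and $w$ to $x_j$. By Lemma 1 and scaling of the inputs, there is $K\ge1$ with $[P^\pm_{n,j}]_0\le K$ for all $n,j$. In particular, $|P^\pm_{n,j}(s)|\le K$ for $\operatorname{Re}s\ge0$.

Put $\mathcal L_s=sI-M(\mathsf S)$. If $\operatorname{Re}s\ge0$ and $(\mathcal L_sx)_j=0$ for $1\le j\le n$, then

$$x_j=P^-_{n,j}(s)x_0+P^+_{n,j}(s)x_{n+1}. \tag{6.2}$$

A solution of $\mathcal L_sx=0$ on $\mathbb Z$ is called a *mode at $s$*. By (6.2) and homogeneity, every mode with $\operatorname{Re}s\ge0$ satisfies

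$$|x_j|\le K\big(|x_{j_1}|+|x_{j_2}|\big),\qquad j_1\le j\le j_2. \tag{6.3}$$

**Lemma 2:** **(i)** *For $\operatorname{Re}s\ge0$, the function $z\mapsto\det(sI-M(z))$ is not identically zero. For $s\in\mathbb C_+$, it has no zero on $|z|=1$.*

**(ii)** *There are holomorphic matrix functions $\Lambda_j$ on $\mathbb C_+$, $j\in\mathbb Z$, with $|\Lambda_j|\le K$ and*

$$[\Lambda_j]_\varepsilon\le Ce^{-c\varepsilon|j|},\qquad0\le\varepsilon\le2\beta, \tag{6.4}$$

*where a.e. boundary values are used for $\varepsilon=0$. They have the following property. If $s\in\mathbb C_+$, the sequence $(x_j)_{j\ge0}$ is bounded, and $(\mathcal L_sx)_j=0$ for $j\ge1$, then $x_j=\Lambda_j(s)x_0$ for $j\ge0$. The analogous statement holds for $j\le0$.*

**Proof:** If the determinant vanishes identically, there is a non-zero vector polynomial $v$ with $(sI-M(z))v(z)\equiv0$. Applying $v(\mathsf S)$ to the unit sequence supported at $0$ gives a non-zero, finitely supported mode. A translate of it is an eigenvector of some $\mathcal A_n$ with eigenvalue $s$, which is impossible.

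The impulse response of $P^-_{n,j}$ is bounded by $\beta\sum_{m\ge j-1}(\beta t)^m/m!$. Hence $[P^-_{n,j}]_\varepsilon\le2^{1-j}$ for $\varepsilon\ge2\beta$. The multiplier-valued function $\lambda\mapsto P^-_{n,j}(\lambda+i\,\cdot)$ is bounded and holomorphic for $\operatorname{Re}\lambda\ge0$, and its norm depends only on $\operatorname{Re}\lambda$. The three-lines theorem gives

$$[P^-_{n,j}]_\varepsilon\le2Ke^{-cj\min(\varepsilon,2\beta)},\qquad\varepsilon\ge0.$$

The same bound holds for $P^+_{n,j}$ with $n+1-j$ in place of $j$. By (6.2), a bounded mode at $s\in\mathbb C_+$ must vanish. This excludes modes $z^jv$ with $|z|=1$ and completes (i).

By Montel's theorem and a diagonal argument, along a subsequence of $n$ each $P^-_{n,j}$, $j\ge1$, converges locally uniformly on $\mathbb C_+$ to a function $\Lambda_j$. Lower semicontinuity gives (6.4), first for $\varepsilon>0$ and then for $\varepsilon=0$. Passing to the limit in (6.2) gives $x_j=\Lambda_jx_0$. Set $\Lambda_0=I$, and treat $j<0$ symmetrically. ◁

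For $s\in\mathbb C_+$ and $t\ge0$, define the Green functions of the infinite string by

$$G_j(s)=\oint_{|z|=1}z^{j-1}R(s,z)\,dz,\qquad g_j(t)=\oint_{|z|=1}z^{j-1}e^{tM(z)}\,dz .$$

Lemma 2(i) gives $|e^{tM(z)}|\le C(1+t)^{k-1}$ on $|z|=1$, so $G_j$ is the Laplace transform of $g_j$. The sequence $G(s)$ is bounded, and Lemma 2(ii) yields the second of the identities

$$(\mathcal L_sG)_j=\delta_{j0}I,\qquad G_j=\Lambda_jG_0. \tag{6.5}$$

It remains to control the singularities of $G_0$ on the imaginary axis.

### B. The Neutral Modes

Fix $s_0\in i\mathbb R$ and $z_0$ with $|z_0|=1$. Let $\alpha>0$, and let $\zeta$ satisfy $|\zeta|=1$ and $\operatorname{Re}\zeta\ge0$. An entire function $\phi:\mathbb C\to\mathbb C^k$ is called a *profile of type $(\alpha,\zeta)$* if it is the locally uniform limit, as $\varepsilon\downarrow0$, of entire functions $\phi_\varepsilon$ such that

$$j\mapsto z_0^j\phi_\varepsilon(\theta+j\varepsilon^\alpha)\quad\text{is a mode at }s_0+\varepsilon\zeta\text{ for every }\theta\in\mathbb R.$$

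The profiles of a given type form a linear space that is closed under differentiation. Passing to the limit in (6.3) gives

$$|\phi(\theta)|\le K\big(|\phi(\theta_1)|+|\phi(\theta_2)|\big),\qquad\theta_1\le\theta\le\theta_2. \tag{6.6}$$

**Lemma 3:** *A profile with two distinct real zeros, or with $\phi(0)=\phi'(0)=0$, is identically zero.*

**Proof:** The first claim follows from (6.6) and analyticity. If $\phi\not\equiv0$ has a multiple zero at $0$, then $\phi$ or one of its derivatives has the form $\psi(\theta)=\theta^2v+O(\theta^3)$ with $v\ne0$. The profile $\psi-h^2\psi''/2$ equals $-h^2v$ at $0$ and is $O(h^3)$ at $\pm h$. This contradicts (6.6) for small $h$. ◁

The next lemma is the core of the paper.

**Lemma 4:** *Let $s_0\in i\mathbb R$ and write $\sigma=s-s_0$. There exist $r_1,\delta>0$ and matrix-valued modes $(D_j^\pm(s))_{j\in\mathbb Z}$, holomorphic in the sector $0<|\sigma|<r_1$, $|\arg\sigma|<\pi/2+\delta$, with the following properties.*

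**(a)** *For $j\ge0$, $\ |D^-_j|+|D^+_{-j}|\le C|\sigma|^{-1/2}\exp(-cj|\sigma|^{1/2})$.*

**(b)** *The sum $D_j=D_j^-+D_j^+$ extends holomorphically to $|\sigma|<r_1$. For every $n\ge1$, we have $|D_j|\le Cn$ when $|j|\le n$ and $|\sigma|<r_1/n^2$.*

**(c)** *$G_0-D_0^-$ extends holomorphically to $|\sigma|<r_1$.*

**(d)** *If $\nu\le1$, then $D^\pm=0$.*

**Proof:** By Lemma 2(i), $\det(s_0I-M(z))$ has finitely many zeros on the unit circle. If there are none, take $D^\pm=0$. Otherwise, fix such a zero $z_0$. The Weierstrass preparation and division theorems give, near $(\sigma,\mu)=(0,0)$,

$$R(s_0+\sigma,z_0e^\mu)=F(\sigma,\mu)+\text{a holomorphic function},\qquad F=Y/\Pi\not\equiv0.$$

Here $\Pi$ is a monic polynomial in $\mu$ whose roots tend to $0$ with $\sigma$, and these roots are the nearby zeros of the determinant. The matrix polynomial $Y$ has lower degree than $\Pi$. All coefficients are holomorphic in $\sigma$.

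Since $(sI-M(z_0e^\mu))F$ is holomorphic, the sequence

$$j\mapsto z_0^j\oint e^{j\mu}h(\mu)F(\sigma,\mu)\,d\mu \tag{6.7}$$

is a mode for every entire scalar function $h$ and every cycle near $0$ that avoids the roots.

*Step 1: There are only two kinds of roots.* Each root is a Puiseux series $\hat\mu(t)$ with $t^N=\sigma$. By Lemma 2(i), its real part does not vanish for small $\sigma\in\mathbb C_+$. Hence it has the form $a\sigma^\alpha(1+o(1))$ with $a\ne0$ and $\alpha>0$, where we use principal powers. Moreover, $\operatorname{Re}(a\zeta^\alpha)$ does not change sign for $|\arg\zeta|<\pi/2$. This forces $\alpha\le1$, and it forces $a$ to be real if $\alpha=1$.

The matrix $(s_0+t^N)I-M(z_0e^{\hat\mu(t)})$ is singular over the field of meromorphic germs. It therefore has a holomorphic null vector $v(t)$ with $v(0)\ne0$. For an integer $r$, take

$$t=(\varepsilon\zeta)^{1/N}e^{2\pi ir/N},\qquad\phi_\varepsilon(\theta)=\exp\big(\theta\hat\mu(t)/\varepsilon^\alpha\big)v(t).$$

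In the limit we obtain the profiles

$$\exp\big(a\zeta^\alpha e^{2\pi ir\alpha}\theta\big)v(0),\qquad r\in\mathbb Z,$$

of type $(\alpha,\zeta)$, all with the same vector $v(0)$.

If $2\alpha\notin\mathbb Z$, three of these exponents are distinct. A non-trivial combination then vanishes at both $0$ and $1$, contrary to Lemma 3. Thus $\alpha\in\{1/2,1\}$. If $\alpha=1/2$, then $\sinh(a\zeta^{1/2}\theta)v(0)$ is a profile. By Lemma 3, $a\zeta^{1/2}$ is not imaginary for any $\zeta$ with $|\arg\zeta|\le\pi/2$. Every root is therefore one of the following:

* a *transport root*, $\mu\sim a\sigma$ with $a\in\mathbb R\setminus\{0\}$;
* a *diffusive root*, $\mu\sim a\sigma^{1/2}$ with $|\operatorname{Im}a|<|\operatorname{Re}a|$.

In both cases, $\operatorname{Re}\mu$ has the sign of $\operatorname{Re}a$ for small $\sigma\in\mathbb C_+$.

*Step 2: The diffusive scale.* Put $\sigma=\tau^2$ and $\mu=\tau\eta$. By Step 1, the monic polynomial $\tau^{-\deg\Pi}\Pi(\tau^2,\tau\eta)$ has bounded, hence holomorphic, coefficients near $\tau=0$. Its roots at $\tau=0$ are the diffusive coefficients $a$, together with $0$ if there are transport roots. We may therefore write

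$$\tau F(\tau^2,\tau\eta)=\tau^{-\kappa}U(\tau,\eta),\qquad\kappa\in\mathbb Z,$$

where $U$ is strictly proper in $\eta$, has this monic denominator, has a numerator holomorphic in $\tau$, and satisfies $U(0,\cdot)\not\equiv0$.

We claim that $\kappa\le1$. Let $\Phi(\tau,\theta)=\oint e^{\theta\eta}U(\tau,\eta)\,d\eta$, taken over a large circle. By (6.7), the columns of $\Phi(0,\cdot)$ are profiles of type $(1/2,1)$. They are not all zero, since $\Phi(0,\cdot)$ is the inverse Laplace transform of $U(0,\cdot)$. On the other hand,

$$\Phi(\tau,0)=\tau^\kappa\oint F\,d\mu,\qquad\partial_\theta\Phi(\tau,0)=\tau^{\kappa-1}\oint\mu F\,d\mu .$$

Both integrals enclose all roots. They can thus be taken over a fixed circle, and they are bounded as $\tau\to0$. If $\kappa\ge2$, then $\Phi(0,\cdot)$ has a multiple zero at $0$, contrary to Lemma 3. This proves the claim.

Integrating $U$ over a small fixed circle around $\eta=0$, we also obtain

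$$\sum_{\text{transport roots}}\operatorname{Res}F=O(|\sigma|^{-1/2}). \tag{6.8}$$

*Step 3: The transport scale.* Continuation around $\sigma=0$ preserves each kind of root. Hence $\Pi=\Pi_d\Pi_t$, where the two factors contain the diffusive and the transport roots and have holomorphic coefficients. Partial fractions give $F=F_d+F_t$, with coefficients meromorphic in $\sigma$.

Suppose that $F_t\not\equiv0$. As in Step 2, write

$$\sigma F_t(\sigma,\sigma\eta)=\sigma^{-\kappa'}V(\sigma,\eta),\qquad\kappa'\in\mathbb Z,\qquad V(0,\cdot)\not\equiv0,$$

and integrate over a large circle to define

$$\Psi(\theta)=\oint e^{\theta\eta}V(0,\eta)\,d\eta=\sum_ap_a(\theta)e^{a\theta}\not\equiv0 .$$

The sum runs over the distinct transport coefficients, and the $p_a$ are matrix polynomials. Apply (6.7) on small circles around $\eta=a$, with $\sigma=\varepsilon\zeta$. It shows that the columns of $p_a(\zeta\theta)e^{a\zeta\theta}$ are profiles of type $(1,\zeta)$.

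For $\operatorname{Re}\zeta>0$, these profiles tend to zero as $a\theta\to-\infty$. By (6.6), they are bounded on the half-line $a\theta\le0$, uniformly in $\zeta$. Letting $\zeta\to i$, we find that $p_a(i\theta)$ is bounded on a half-line. Thus each $p_a$ is constant.

The function $\Psi(i\theta)$ is therefore a trigonometric sum, and its columns are profiles of type $(1,i)$. By Dirichlet's simultaneous approximation theorem, there are $\theta_m\to\infty$ with $\Psi(i\theta_m)\to\Psi(0)$. If $\Psi(0)=0$, then (6.6) would give $\Psi\equiv0$. Hence $\Psi(0)\neq0$.

The left side of (6.8) equals $\sigma^{-\kappa'}(\Psi(0)+o(1))$, so $\kappa'\le1/2$. Since $\kappa'$ is an integer, $\kappa'\le0$. The sum of the residues of $F$ at the transport roots with a given coefficient $a$ is $\sigma^{-\kappa'}\oint V(\sigma,\eta)\,d\eta$, taken around $a$. It is therefore *holomorphic at $\sigma=0$*. This conclusion is trivial if $F_t\equiv0$.

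*Step 4: Construction of $D^\pm$.* Let $\Gamma^\pm$ be fixed cycles in the open sectors $|\operatorname{Im}\eta|<\pm\operatorname{Re}\eta$ that surround the diffusive coefficients in those sectors. With $\tau=\sigma^{1/2}$, set

$$D_j^\pm=\sum_{z_0}z_0^j\,\tau^{-\kappa}\oint_{\Gamma^\pm}e^{j\tau\eta}U(\tau,\eta)\,d\eta,$$

where $\kappa$, $U$ and $\Gamma^\pm$ depend on $z_0$. These sequences are modes by (6.7). For small $\delta$, we have $\pm\operatorname{Re}(\tau\eta)\ge c|\tau|$ on $\Gamma^\pm$ throughout the sector. Together with $\kappa\le1$, this gives (a).

The sum $D_j$ collects the residues at all diffusive roots. It is therefore single-valued on a punctured disc, where

$$|D_j|\le C|\sigma|^{-1/2}\exp\big(C|j||\sigma|^{1/2}\big).$$

The singularity at $0$ is thus removable. For small $r_1$, the maximum modulus principle on $|\sigma|\le r_1/n^2$ gives (b).

Choose $\rho<1$ such that $\det(s_0I-M(z))\ne0$ for $\rho\le|z|<1$, and move the contour that defines $G_0$ to $|z|=\rho$. The new integral is holomorphic near $s_0$. For small $\sigma\in\mathbb C_+$, the residues that are crossed are those of $F$ at the roots with $\operatorname{Re}a<0$, because $dz/z=d\mu$. The diffusive ones sum to $D_0^-$, and the transport ones have a holomorphic sum by Step 3. This proves (c).

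Finally, if $\nu\le1$, then $|R(s_0,z_0e^\mu)|\le C/|\mu|$. A Neumann series shows that every root satisfies $|\mu|\le C|\sigma|$. There are then no diffusive roots, which proves (d). ◁

### C. Estimates for the Infinite String

Let $Z$ be the set of points of $i\mathbb R$ across which $G_0$ has no holomorphic continuation. It lies in $|s|\le\beta$, and by Lemma 4 it has no accumulation point. Thus $Z$ is finite, and it is empty if $\nu\le1$.

Fix $r_0\in(0,\beta)$ such that the discs of radius $8r_0$ around the points of $Z$ are disjoint and Lemma 4 holds at each of these points with $r_1=8r_0$. Choose $\chi\in C_c^\infty(-2,2)$ equal to one on $[-1,1]$. For $s_0\in Z$, put $\chi_r(s)=\chi(\operatorname{Im}(s-s_0)/r)$. In sums $\sum_Z$, each term uses the functions $\chi_r$ and $D^\pm$ that belong to the corresponding point.

By Lemma 4(c), the function

$$G^{\rm reg}=G_0-\sum_Z\chi_{r_0}D_0^-$$

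is smooth on the closed strip $0\le\operatorname{Re}s\le r_0$. At infinity it is $O(|s|^{-1})$, and its derivative is $O(|s|^{-2})$. Hence (6.1) gives

$$[G^{\rm reg}]_\varepsilon\le C,\qquad0\le\varepsilon\le r_0. \tag{6.9}$$

Let $r\le r_0$. Suppose that either $\varphi=\chi_r-\chi_{r/2}$ and $0\le\varepsilon\le r$, or $\varphi=\chi_r$ and $r/2\le\varepsilon\le r$. On the part of the line $\operatorname{Re}s=\varepsilon$ where $\varphi\neq0$, we have $r/2\le|\sigma|\le3r$. Lemma 4(a), Cauchy's estimate in the sector, and (6.1) give

$$[\varphi D_j^-]_\varepsilon+[\varphi D^+_{-j}]_\varepsilon\le Cr^{-1/2}e^{-cj\sqrt r},\qquad j\ge0. \tag{6.10}$$

**Lemma 5:** *For every $\varepsilon>0$, $\ \sum_{j\in\mathbb Z}[G_j]_\varepsilon\le C/\varepsilon$.*

**Proof:** Lemma 2(ii) and Lemma 4(a) give, for $\operatorname{Re}s>0$,

$$D_j^-=\Lambda_jD_0^-\quad(j\ge0),\qquad D_j^+=\Lambda_jD_0^+\quad(j\le0). \tag{6.11}$$

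Together with (6.5), this gives the following identities on the strip $0<\operatorname{Re}s\le r_0$:

$$G_j=\Lambda_jG^{\rm reg}+\sum_Z\chi_{r_0}D_j^-\qquad(j\ge0),$$

$$G_j=\Lambda_j\Big(G^{\rm reg}+\sum_Z\chi_{r_0}D_0\Big)-\sum_Z\chi_{r_0}D_j^+\qquad(j\le0).$$

Let $\varepsilon\le r_0$. By (6.4), (6.9) and the holomorphy of $D_0$, the terms that contain $\Lambda_j$ contribute at most $C/\varepsilon$.

For the remaining terms, let $r$ run over the numbers $2^{-m}r_0$, $m\ge0$, and let $r_*$ be the smallest of them with $r_*\ge\varepsilon$. Write $\chi_{r_0}=\chi_{r_*}+\sum_{r>r_*}(\chi_r-\chi_{r/2})$. Summing (6.10) over $j$ gives $C/r$, and summing over $r\ge r_*$ gives $C/\varepsilon$.

For $r_0\le\varepsilon\le2\beta$, we have $[G_0]_\varepsilon\le C$ by (6.1), and the claim follows from (6.4) and (6.5). For $\varepsilon\ge2\beta$, it follows from $\sum_j|g_j(t)|\le e^{\beta t}$. ◁

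### D. The Main Results

**Proof of Theorem 1:** Let $T_{jl}(s)$ be the transfer matrix from $d_l$ to $x_j$. Suppose that $E$ satisfies $(\mathcal L_sE)_j=\delta_{j0}I$ for a.e. $s\in i\mathbb R$. Applying (6.2) to the difference between $T_{jl}$ and $E_{j-l}$ gives

$$T_{jl}=E_{j-l}-P^-_{n,j}E_{-l}-P^+_{n,j}E_{n+1-l}. \tag{6.12}$$

*Upper bounds.* We choose $E$ depending on $n$. Take $r=2^{-m}r_0$ with $r_0/(2n^2)<r\le r_0/n^2$, and set

$$E_j=G_j-\sum_Z\chi_rD_j^-\qquad\text{for }0<\operatorname{Re}s\le r_0.$$

Since $D^-$ is a mode, $(\mathcal L_sE)_j=\delta_{j0}I$. By (6.5) and (6.11),

$$E_0=G^{\rm reg}+\sum_Z(\chi_{r_0}-\chi_r)D_0^-,\qquad E_j=\Lambda_jE_0\quad(j\ge0),$$

$$E_j=\Lambda_j\Big(E_0+\sum_Z\chi_rD_0\Big)-\sum_Z\chi_rD_j\qquad(j\le0).$$

Every term has a.e. boundary values on $i\mathbb R$, and the identities persist there.

Estimate (6.9) and a dyadic sum of (6.10) give $[E_0]_0\le Cr^{-1/2}\le Cn$. By Lemma 4(b) and Cauchy's estimate, $|D_j|\le Cn$ and $|D_j'|\le Cn/r$ for $|\sigma|\le2r$ and $|j|\le n$. Thus $[\chi_rD_j]_0\le Cn$ by (6.1). Using (6.4), we conclude that $[E_j]_0\le Cn$ for $|j|\le n$. If $\nu\le1$, then $Z$ is empty and $[E_j]_0\le C$. Now (6.12) gives

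$$[T_{jl}]_0\le Cn\ \text{ in all cases},\qquad[T_{jl}]_0\le C\ \text{ if }\nu\le1. \tag{6.13}$$

The row and column sums of the matrix $([T_{jl}]_0)$ are therefore $O(n^2)$ in all cases, and $O(n)$ if $\nu\le1$.

If $\nu=0$, compactness gives $\rho<1$ such that $|R(s,z)|\le C/(1+|s|)$ for $\operatorname{Re}s\ge0$ and $\rho\le|z|\le1/\rho$. Since $\partial_sR=-R^2$, a contour shift and (6.1) give $[G_j]_0\le C\rho^{|j|}$. The row sums are then bounded, by (6.12) with $E=G$. To treat the column sums, extend $T_{\cdot\, l}$ by zero, apply $\mathcal L_s$, and convolve with $G$. The result is

$$T_{jl}=G_{j-l}-G_jA_+T_{1l}-G_{j-n-1}A_-T_{nl},$$

so the column sums are bounded as well.

By the Schur test, $\gamma_n(p,q)\le Cn^{\min(\nu,2)}$.

*Lower bounds.* Sinusoidal disturbances on long time intervals show that $\gamma_n(p,q)$ is at least half the $\ell^q$ operator norm of $(i\omega I-\mathcal A_n)^{-1}$, for every real $\omega$. Taking $\omega=0$ gives $\gamma_n(p,q)\ge1/(2\beta)$. It remains to consider $\nu\ge1$ and large $n$.

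Let $R(s_0,\cdot)$ have a pole of order $\nu$ at $z_0$, with $s_0\in i\mathbb R$ and $|z_0|=1$. Choose a vector $e$ for which $R(s_0,\cdot)e$ has a pole of that order. Clearing denominators, we obtain a vector polynomial $v$ and a scalar polynomial $h$ such that

$$(s_0I-M(z))v(z)=(z-z_0)^\nu h(z)e,\qquad v(z_0)\ne0.$$

Take a non-zero $\psi\in C_c^\infty(0,1)$, and put $f_j=z_0^j\psi(j/n)$ and $X=v(\mathsf S)f$. For large $n$, the sequence $X$ is supported in $\{1,\dots,n\}$, and uniformly in $j$,

$$X_j=z_0^j\psi(j/n)v(z_0)+O(1/n),\qquad\big((s_0I-\mathcal A_n)X\big)_j=O(n^{-\nu}). \tag{6.14}$$

Hence $\gamma_n(p,q)\ge cn^\nu$. Comparison with the upper bound shows that $\nu\le2$ and proves (3.1).

If $\lambda$ is an eigenvalue of $\mathcal A_n$, the resolvent at $i\operatorname{Im}\lambda$ has norm at least $1/|\operatorname{Re}\lambda|$. This gives the bound on the eigenvalues. Finally, $x-e^{-t}\xi$ solves (2.1) with zero initial state and disturbance $d+e^{-t}(I+\mathcal A_n)\xi$. Estimate (3.2) follows from (6.13) and Lemma 1. ◁

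For the remaining proofs, let $\mathcal A_\infty=M(\mathsf S)$ act on sequences indexed by $\mathbb Z$, and extend $\xi$ by zero. Put

$$x(t)=e^{t\mathcal A_n}\xi,\qquad\tilde x(t)=e^{-t/n^\nu}e^{t\mathcal A_\infty}\xi.$$

The difference $x-\tilde x$ solves (2.1) with zero initial state, end inputs $-\tilde x_0$ and $-\tilde x_{n+1}$, and disturbance $n^{-\nu}\tilde x$. Theorem 1 with $q=\infty$ therefore gives

$$\max_{1\le j\le n}\|x_j\|_p\le C\sup_{j\in\mathbb Z}\|\tilde x_j\|_p. \tag{6.15}$$

**Proof of Theorem 2:** The function $\Theta(t)=\sum_j|g_j(t)|$ satisfies $\Theta(t+t')\le\Theta(t)\Theta(t')$ and bounds the $\ell^\infty$ operator norm of $e^{t\mathcal A_\infty}$. Since $p=\infty$, Lemma 5 says that $\int_0^\infty e^{-\varepsilon t}\Theta(t)\,dt\le C/\varepsilon$. We take $\varepsilon=1/T$ and use an averaging argument familiar from Datko-type theorems:

$$T\,\Theta(T)^{1/2}\le\int_0^T\Theta(t)^{1/2}\Theta(T-t)^{1/2}dt\le\int_0^T\Theta(t)\,dt\le CT.$$

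Thus $\Theta$ is bounded, and (6.15) gives $|e^{t\mathcal A_n}\xi|_\infty\le C|\xi|_\infty$.

The function $te^{t\mathcal A_n}\xi$ solves (2.1) with zero initial state, zero end inputs, and disturbance $e^{t\mathcal A_n}\xi$. By (3.1),

$$t\,|e^{t\mathcal A_n}\xi|_\infty\le Cn^\nu|\xi|_\infty .$$

The norm of the semigroup is therefore at most $1/2$ at time $2Cn^\nu$. Iteration gives the first term of (4.1). The other terms follow from Theorem 1 by superposition.

An estimate with rate $\lambda_n$ and overshoot $C'$ implies $\gamma_n(\infty,\infty)\le C'/\lambda_n$. The optimality of the rate follows from (3.1). ◁

**Proof of Proposition 1:** On $|z|=1$ we have $R(s,z)=\sum_jG_j(s)z^{-j}$. Lemma 5 thus gives $|R(s,z)|\le C/\operatorname{Re}s$ for $s\in\mathbb C_+$. By the Kreiss matrix theorem [12, Section 2.3], this resolvent bound implies the existence of Hermitian matrices $W(z)$ with

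$$cI\le W(z)\le CI,\qquad W(z)M(z)+M(z)^*W(z)\le0, \tag{6.16}$$

where $c,C$ are independent of $z$. The claim follows. ◁

**Proof of Theorem 3:** We use the following theorem of Jacob and Partington [10]. Let $\mathcal A$ generate a contraction semigroup on a separable Hilbert space, and let $\mathcal C$ be an $\mathcal A$-bounded linear functional. Then

$$\sup_{s\in\mathbb C_+}(\operatorname{Re}s)\,\|\mathcal C(sI-\mathcal A)^{-1}\|^2\le m^2\quad\Longrightarrow\quad\|\mathcal Ce^{t\mathcal A}\xi\|_2\le C_0\,m\|\xi\|\ \text{ for }\xi\in D(\mathcal A).$$

The constant $C_0$ can be taken absolute. Otherwise there would be examples $(\mathcal A^{(r)},\mathcal C^{(r)})$ with $m=1$ and best constants at least $4^r$. Their direct sum, with the functional $\sum_r2^{-r}\mathcal C^{(r)}$, would contradict the theorem.

The sets of matrices that satisfy (6.16) are non-empty and compact, and they have a closed graph in $z$. Hence $W$ can be chosen measurable. Through the Fourier transform, it defines an equivalent Hilbert norm on $\ell^2(\mathbb Z;\mathbb C^k)$ in which $e^{t\mathcal A_\infty}$ is a contraction.

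Put $\varepsilon=n^{-\nu}$. By Lemma 4, $G_0$ is bounded on $\mathbb C_+$ when $\nu\le1$, and $|G_0(s)|\le C(1+(\operatorname{Re}s)^{-1/2})$ in general. In either case $|G_0(s+\varepsilon)|\le Cn^{\bar\nu}$ on $\mathbb C_+$. By (6.5) and Lemma 5,

$$\sum_j|G_j(s+\varepsilon)|^2\le K|G_0(s+\varepsilon)|\sum_j|G_j(s+\varepsilon)|\le\frac{Cn^{\bar\nu}}{\operatorname{Re}s}.$$

Apply the quoted theorem to $\mathcal A_\infty-\varepsilon I$ and to each scalar coordinate functional. This gives $\|\tilde x_j\|_2\le Cn^{\bar\nu/2}|\xi|_2$. By (6.15), $\varrho_n\le Cn^{\bar\nu/2}$.

An initial state supported on one component shows that $\varrho_n\ge c$. Now let $\nu=2$. The Cauchy–Schwarz inequality for the Laplace transform gives

$$|(sI-\mathcal A_n)^{-1}\xi|_\infty\le(2\operatorname{Re}s)^{-1/2}\varrho_n|\xi|_2 .$$

Take $s=s_0+n^{-2}$ and $\xi=(sI-\mathcal A_n)X$, with $s_0$ and $X$ as in (6.14). For large $n$, we have $|X|_\infty\ge c$ and $|\xi|_2\le Cn^{-3/2}$. Hence $\varrho_n\ge c\sqrt n$. ◁

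## 7. Concluding Remarks

Under $(S_p)$, a bound for the two end inputs acts as a weak maximum principle on every segment of the string. At large scales this principle leaves room only for transport and diffusion, and the three scaling laws follow. Two questions remain open here.

* The constants in the theorems come from a local algebraic analysis and are not explicit. For design purposes one would like to estimate them from $K$, $k$ and the behavior of a few short strings.
* Estimate (3.2) bounds the initial-condition term for every $p$, but the sharper Theorems 2 and 3 cover only $p=\infty$ and $p=2$. They suggest the bound $Cn^{\bar\nu/p}|\xi|_p$ for all $p$. For $p=1$ this is contained in (3.2), and we have not proved it for the other exponents.
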